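# The Limits of General Function Class Representation Learning in Multitask Bandits with Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing a representation among $M$ concurrent contextual bandits is known to reduce regret, even when the representation is nonlinear. For a class with output dimension $k$, eluder dimension $d$ and covering number $N$, Lu, Zhao, Du and Huang obtain regret $\tilde O(\sqrt{MdT(Mk+\log N)})$ in $T$ steps. Their analysis uses independence of the noise across tasks, whereas concurrent tasks are often exposed to common shocks. We determine how far their representation term extends to that case. If the noise vector of each step is sub-Gaussian with variance proxy $\Lambda\in[1,M]$, the term becomes $\sqrt{\Lambda MdT\log N}$, and we construct classes on which no algorithm can do better, up to logarithmic factors. At $\Lambda=M$ the benefit of multitask learning disappears: solving each task separately is optimal even when the tasks are known to be identical. This failure is specific to nonlinear classes. For linear representations and long horizons, we give an algorithm that attains the original bound under arbitrary dependence.

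## 1 Introduction

Multitask representation learning trains one feature map for several tasks and fits a linear head for each. Hu et al. [3] proved that it lowers regret in bandits with linear feature maps. Lu et al. [1] extended the guarantee to a general class $\Phi$ through their Generalized Functional UCB algorithm (GFUCB), whose regret is
$$\tilde O\Big(M\sqrt{dkT}+\sqrt{MdT\log N}\Big).\tag{1}$$
Learning the tasks separately replaces the second term by $M\sqrt{dT\log N}$. The saving of $\sqrt M$ in this term is the benefit of sharing. Since (1) specializes to the bound of [3], it suggests that a class of eluder dimension $d$ can be shared as effectively as a linear class of dimension $d$.

The formal noise assumptions in [1, 2, 3] constrain each task separately. However, the model in [1] describes the noise as i.i.d., and the proof uses independence across tasks. Independence is a real restriction, because tasks that run at the same moment may serve the same user or face the same market.

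It is not obvious that dependence should matter. It prevents the agent from averaging the noise away, but the agent can still try $M$ different actions at each step. If every task receives the same additive shock, comparing those actions even cancels the noise. We ask whether this parallel exploration is enough to preserve (1). It is enough for linear classes, and it can be worthless for general ones.

### 1.1 Our Contribution

**A Class That Cannot Be Shared.** For all $s\le d$ we construct a class with eluder dimension $\tilde O(d)$ and $\log N=\tilde O(s)$ on which every algorithm has regret $\tilde\Omega(\sqrt{\Lambda MdsT})$ (Theorem 1). The contexts are i.i.d. over time, and the noise is Gaussian with polylogarithmically many common factors. For $\Lambda=M$ this matches the regret of $M$ agents that never communicate.

**The Price of Dependence.** With a wider confidence set, GFUCB has regret $\tilde O(\sqrt{MdT(Mk+\Lambda\log N)})$ (Theorem 2). So the lower bound is tight whenever the representation term dominates. The effective number of tasks is $M/\Lambda$.

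**Separation from Linear Classes.** For linear representations and long horizons, (1) is attainable for every $\Lambda$, without knowing $\Lambda$ (Theorem 3). The table gives the regret per task when $k=1$, $\log N\approx d\le M$ and $T$ is large.

| Class | Independent noise | Arbitrarily dependent noise |
|---|---|---|
| Linear, dimension $d$ | $\tilde O(\sqrt{dT})$ [3] | $\tilde O(\sqrt{dT})$ (Theorem 3) |
| General, eluder dimension $d$ | $\tilde O(\sqrt{dT})$ [1] | $\tilde\Theta(d\sqrt T)$ (Theorems 1 and 2) |

## 2 Related Work

Shared linear representations in bandits were studied by Yang et al. [4] and Hu et al. [3]. The latter prove a lower bound of $\Omega(Mk\sqrt T+d\sqrt{kMT})$, and Duong et al. [5] give an analogue for sequential tasks. For general classes, the extended version [2] of [1] gives a lower bound for algorithms that learn the tasks separately. Chan et al. [6] show that identical tasks of bounded eluder dimension parallelize almost perfectly under i.i.d. noise. In all these works, joint learning pays only $\sqrt M$ in the representation term. The case $\Lambda=1$ of Theorem 1 is comparable to the known lower bound for sparse linear bandits [7, Chapter 24]. The new content is the growth with $\Lambda$.

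Dependence among simultaneous observations has been studied in combinatorial semi-bandits. Our joint noise condition is a special case of that of Degenne and Perchet [8]. Qin and Zhang [9] treat semi-bandits with general function classes. Those problems are parametrized by the number of arms. Theorem 3 shows that the collapse proved here needs the large action sets that the eluder dimension [10] was designed to handle.

Our construction uses two known ideas. Encoding the position of a hidden optimal arm in the rewards of other arms is a standard device [11]. That parities have small eluder dimension was observed by Li et al. [12]. The new step is to mask the encoding by a parity, in such a way that the two eluder dimensions add while the two learning costs multiply. Our upper bounds build on the recursion of Dani et al. [13], normalized eluder sums [14], and exponential weights over policies [15] with the usual linear estimator [7, Chapter 27].

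## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letter $C$ denotes absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in $M,T,k,d$ and $1/\delta$.

### 3.2 Multitask Contextual Bandits

At step $t\in[T]$, each task $i\in[M]$ presents a context $C_{t,i}$ and a finite action set $\mathcal A_{t,i}$. The agent picks all $M$ actions $A_{t,i}$ and then observes
$$R_{t,i}=f^{(i)}(x_{t,i})+\eta_{t,i},\qquad x_{t,i}=(C_{t,i},A_{t,i}).$$
Contexts may depend on the past. The regret is
$$\operatorname{Reg}(T)=\sum_{t,i}\Big(\max_{a\in\mathcal A_{t,i}}f^{(i)}(C_{t,i},a)-f^{(i)}(x_{t,i})\Big).$$

The known class $\Phi$ consists of maps from context-action pairs to the unit ball of $\mathbb R^k$. We put
$$\mathcal F=\{\langle\phi(\cdot),w\rangle:\phi\in\Phi,\ \|w\|\le\sqrt k\}.$$
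Throughout, $\alpha=1/(kMT)$, and $\Phi_\alpha\subseteq\Phi$ is a smallest $\alpha$-cover of $\Phi$ in the norm $\sup_x\|\phi(x)\|$. Its size is $N$.

### 3.3 Eluder Dimension

**Definition 1** ([10]). *The eluder dimension $\dim_E(\mathcal F,\epsilon)$ is the largest $n$ for which there are $\epsilon'\ge\epsilon$, inputs $x_1,\dots,x_n$ and functions $f_j,f_j'\in\mathcal F$ with*
$$\sum_{i<j}(f_j-f_j')(x_i)^2\le\epsilon'^2<(f_j-f_j')(x_j)^2\qquad\text{for all }j\in[n].$$

## 4 Main Results for General Function Classes

### 4.1 Assumptions

**Assumption 1 (Shared Representation).** *There are $\phi^\star\in\Phi$ and heads $w_i^\star$ of norm at most $\sqrt k$ such that $f^{(i)}=\langle\phi^\star,w_i^\star\rangle$ and $|f^{(i)}|\le1$.*

Let $\mathcal H_t$ be the history of all tasks up to and including the actions of step $t$, and let $\eta_t=(\eta_{t,i})_{i\in[M]}$.

**Assumption 2 (Noise with Dependence Level $\Lambda$).** *For all $t$, $i$, $\lambda\in\mathbb R$ and $z\in\mathbb R^M$,*
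$$\text{(a)}\ \ \mathbb E[e^{\lambda\eta_{t,i}}\mid\mathcal H_t]\le e^{\lambda^2/2},\qquad\text{(b)}\ \ \mathbb E[e^{\langle z,\eta_t\rangle}\mid\mathcal H_t]\le e^{\Lambda\|z\|^2/2}.$$

Condition (a) is the noise assumption of [3] and implies Assumption 1.2 of [1]. Under conditional independence it gives (b) with $\Lambda=1$. By Hölder's inequality it always gives (b) with $\Lambda=M$, so $\Lambda=M$ means arbitrary dependence.

### 4.2 Construction Details

Fix $M$ and $1\le s\le d$, and set
$$K=100M^2d^4,\qquad m=\lceil4\log K\rceil,\qquad\sigma=\frac1{20\sqrt d}.$$
Contexts lie in $\mathbb F_2^s$ and the action set is $[K]$. Lemma 1 in Appendix A provides unit vectors $v_a$ and vectors $u_g$ of norm at most $3m$, for $a,g\in[K]$, in dimension $O(m^3)$. Their inner products $W(g,a)=\langle u_g,v_a\rangle$ lie in $[1/2,3/2]$ and form a pseudorandom matrix.

For a *key* $\theta\in\mathbb F_2^s$ and a *label* $g\in[K]$, define
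$$\phi_{\theta,g}(c,a)=\frac12+\sigma(-1)^{\theta\cdot c}\,W(g,a)+\frac1{10}\mathbf 1\{a=g\}\ \in[0.4,0.7].\tag{2}$$
The class $\Phi$ consists of these functions, padded with $k-1$ zero coordinates.

At each step all tasks receive the same fresh uniform context $c_t$. The noise is
$$\eta_{t,i}=\sqrt\nu\,\langle\xi_t,v_{A_{t,i}}\rangle+\zeta_{t,i}/\sqrt2,\qquad\nu=\frac{\Lambda}{2M},\tag{3}$$
where the vectors $\xi_t$ and scalars $\zeta_{t,i}$ are independent standard Gaussians. Given $\mathcal H_t$, the covariance of $\eta_t$ has diagonal entries $\nu+1/2\le1$ and norm at most $\nu M+1/2\le\Lambda$. So Assumption 2 holds.

**Mechanism.** The last term of (2) makes arm $g$ optimal, but there are too many arms to find it by search. The middle term spreads a faint signature of $g$ over all arms. Without noise, about $d$ queries to this signature separate two labels as strongly as one query to the optimal arm, which keeps the eluder dimension small. The constant $1/2$ prevents a negative head from cancelling the signature.

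The signature lies in the span of the common noise factors, so playing many arms at once cannot remove that noise. It is also multiplied by an unknown parity, so averaging over time is useless until the agent has learned the $s$ bits of the key. Finding $g$ therefore costs the product $ds$, while the eluder dimension is only about $d+s$.

### 4.3 Regret Bound

**Theorem 1.** *Let $M,k\ge1$ and $1\le s\le d$ be integers, and let $\ell=\log(2Md)$. The class above satisfies*
$$\log|\Phi|\le s+C\ell,\qquad\dim_E(\mathcal F,\epsilon)\le Cd\,\ell^2\log(2k/\epsilon)\quad\text{for all }\epsilon\in(0,1].$$
*For every $\Lambda\in[1,M]$, every $T\ge ds$ and every algorithm, some instance satisfying Assumptions 1 and 2 has*
$$\mathbb E\operatorname{Reg}(T)\ge\frac{\sqrt{\Lambda MdsT}}{C\ell}.$$
*This holds even if all heads are equal and the algorithm knows the heads, the context distribution and the noise distribution.*

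For $\Lambda=1$ the bound also holds with i.i.d. standard Gaussian noise. Indeed, an agent facing (3) can add Gaussian noise of its own to make the covariance the identity.

For the upper bound we recall GFUCB [1]. Let $\mathcal F^{\otimes M}$ be the set of tuples of functions allowed by Assumption 1, and let $\|f\|_t^2=\sum_i\sum_{\tau<t}f^{(i)}(x_{\tau,i})^2$. At step $t$ the algorithm computes a least-squares fit $\hat f_t\in\mathcal F^{\otimes M}$. It then maximizes $\sum_if_t^{(i)}(C_{t,i},A_{t,i})$ jointly over the actions and over $f_t\in\mathcal F^{\otimes M}$ with $\|f_t-\hat f_t\|_t^2\le\beta$. As in [1], we assume that these optima are attained.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $d\ge\max\{1,\dim_E(\mathcal F,\alpha)\}$. Run GFUCB with*
$$\beta=C\big(Mk\log(2T)\log(4MT/\delta)+\Lambda\log(2N/\delta)\big).$$
*Then, with probability at least $1-\delta$,*
$$\operatorname{Reg}(T)=\tilde O\Big(\sqrt{MdT(Mk+\Lambda\log N)}\Big).$$

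**Remark.** Consider the worst case over classes with eluder dimension $\tilde O(d)$ and $\log N=\tilde O(s)$, where $s\le d$ and $T\ge ds$. Whenever $\Lambda s\ge Mk$, the two theorems identify the minimax regret as
$$\tilde\Theta\big(\sqrt{\Lambda MdsT}\big).$$
For $\Lambda=M$ this rate is attained by applying Theorem 2 to each task alone.

At $\Lambda=M$ the restriction $s\le d$ loses nothing. The values of a function on a maximal eluder sequence determine it up to the chosen scale, so $\mathcal F$ always has log covering number $\tilde O(d)$. Separate learning [10] therefore achieves $\tilde O(Md\sqrt T)$ for every $N$, and the case $s=d$ matches this.

## 5 Main Results for Linear Classes

### 5.1 Assumptions

**Assumption 3 (Linearity in the Action).** *For each context $c$ there is a known map $a\mapsto\mathbf x_c(a)\in\mathbb R^D$ such that $f(c,\cdot)$ is a linear function of $\mathbf x_c(\cdot)$ for every $f\in\mathcal F$.*

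This holds with $D=d$ for linear representations $\phi(x)=\mathbf Bx$, where $\|\mathbf B\|\le1$ and the inputs lie in the unit ball of $\mathbb R^d$. It also holds for an arbitrary class when there are only $D$ actions.

### 5.2 Algorithm Details

Let $\mathcal W$ be an $\alpha$-net of the ball of heads, of size at most $(3\sqrt k/\alpha)^k$. Let $a_{t,i}(\phi,w)$ be an available action maximizing $\langle\phi(C_{t,i},\cdot),w\rangle$. Set $L=1+\log N$ and $B=C\log(2kMDT)$ with $C$ large, and define
$$\epsilon_1=\sqrt{\frac{Dk}T},\quad\epsilon_2=\sqrt{\frac{L(M+D)}{MT}},\quad\gamma=\epsilon_1+\epsilon_2,\quad\mu_1=\frac{\epsilon_1}{BD},\quad\mu_2=\frac{\epsilon_2}{2B^2(M+D)}.$$
We assume $\gamma\le1/2$, since otherwise every algorithm satisfies Theorem 3.

We drop the context from $\mathbf x_c$ and take inverses on the span of the available features. By the Kiefer–Wolfowitz theorem [7, Chapter 21], there is a distribution $\pi_{t,i}$ on $\mathcal A_{t,i}$ whose second moment matrix $\Sigma$ satisfies $\mathbf x(a)^\top\Sigma^{-1}\mathbf x(a)\le D$ for all available $a$.

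**Algorithm 1 (Two-Level Exponential Weights).** Start with $p_1$ uniform on $\Phi_\alpha$ and every $q_{1,i}(\cdot\mid\phi)$ uniform on $\mathcal W$. At step $t$:

1. Let $P_{t,i}$ be the law of $a_{t,i}(\phi,w)$ for $\phi\sim p_t$ and $w\sim q_{t,i}(\cdot\mid\phi)$. Independently for each task, play $A_{t,i}\sim(1-\gamma)P_{t,i}+\gamma\pi_{t,i}$. Let $\Sigma_{t,i}$ be the second moment matrix of $\mathbf x(A_{t,i})$.
2. Clip $R_{t,i}$ to $[-B,B]$, call the result $\bar R_{t,i}$, and set
$$\hat r_{t,i}(\phi,w)=\mathbf x(a_{t,i}(\phi,w))^\top\Sigma_{t,i}^{-1}\mathbf x(A_{t,i})\,\bar R_{t,i}.$$
3. Set $G_t(\phi)=\sum_i\mu_1^{-1}\log\mathbb E_{w\sim q_{t,i}(\cdot\mid\phi)}e^{\mu_1\hat r_{t,i}(\phi,w)}$. Clip it to $[-1/\mu_2,1/\mu_2]$ to get $\bar G_t(\phi)$.
4. Update $q_{t+1,i}(w\mid\phi)\propto q_{t,i}(w\mid\phi)e^{\mu_1\hat r_{t,i}(\phi,w)}$ and $p_{t+1}(\phi)\propto p_t(\phi)e^{\mu_2\bar G_t(\phi)}$.

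**Mechanism.** The actions are drawn independently even though the noise is not independent. This controls the second moment of $G_t$ simultaneously for all bounded reward vectors, so the joint law of the noise never enters. Linearity is needed to construct the estimator $\hat r_{t,i}$, which is unbiased apart from the clipping.

### 5.3 Regret Bound

**Theorem 3.** *Let Assumptions 1, 2(a) and 3 hold, and let $T\ge LD^2(1+D/M)$. Then Algorithm 1 satisfies*
$$\mathbb E\operatorname{Reg}(T)\le C\log^2(2kMDT)\Big(M\sqrt{DkT}+\sqrt{M(M+D)TL}\Big).$$
*For linear representations, where $D=d$ and $\log N=\tilde O(dk)$, this is the bound (1).*

**Remark.** For an arbitrary class with $D\le M$ actions, the regret per task is $\tilde O(\sqrt{T(Dk+\log N)})$. So the number of actions and $\log N$ add even under arbitrary dependence. Theorem 1 shows that this fails when the number of actions is replaced by the eluder dimension.

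## 6 Conclusion

Linear and general representation classes admit the same multitask guarantee under independent noise, but not under dependent noise. For general classes the representation term grows by exactly $\sqrt\Lambda$ up to logarithmic factors, until sharing brings no benefit. Our lower bound does not address the term $M\sqrt{dkT}$, and it uses a context common to all tasks. Whether independent contexts restore the benefit remains open, as does a computationally efficient version of Algorithm 1.

## A Lower Bound Analysis

### A.1 Main Proof Sketch

Lemma 1 constructs the matrix $W$, and Lemma 2 uses it to bound the eluder dimension. Lemma 3 shows by a second moment calculation that the masked signature reveals little about the label. A change of measure then shows that the optimal arm is rarely played.

### A.2 Detailed Proof

Put $c_0=1/1200$, and note that $m\ge19$. Let $S$ be a set of $4m+2$ arms. Call a label $g$ *bad for $S$* if there are a label $g'\ne g$, a subset $S'\subset S$ of size $m$ and reals $\kappa,\lambda$ with
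$$\sum_{a\in S'}\big(W(g,a)-\kappa-\lambda W(g',a)\big)^2\le c_0^2.\tag{4}$$

**Lemma 1.** *There are unit vectors $v_a$ and vectors $u_g$ of norm at most $3m$ in $\mathbb R^{8m^3+1}$ such that $W(g,a)=\langle u_g,v_a\rangle\in[1/2,3/2]$ for all $a,g\in[K]$, and every set of $4m+2$ arms has fewer than $4m$ bad labels.*

*Proof.* Let $r=8m^3$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm r^{-1/2}\}^r$ have inner product exceeding $1/(2m)$ in absolute value with probability at most $2e^{-m}\le2K^{-4}$. So we can fix unit vectors $e_1,\dots,e_K$ with no such pair. The Gram matrix of any $m$ of them is then at least $I/2$.

Let $z_1,\dots,z_K$ be independent standard Gaussian vectors in $\mathbb R^r$, and set
$$v_a=(1,e_a)/\sqrt2,\qquad u_g=\sqrt2\,\big(1,z_g/\sqrt{8m}\big).$$
Then $W(g,a)=1+\langle z_g,e_a\rangle/\sqrt{8m}$. Except with probability $2K^2e^{-m}+Ke^{-r/8}<1/2$, all $|\langle z_g,e_a\rangle|\le\sqrt{2m}$ and all $\|z_g\|^2\le2r$. These give the bounds on $W$ and $\|u_g\|$.

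Fix $g,g',S'$, condition on all the Gaussian vectors except $z_g$, and put $n=m-2$. If (4) holds for some $\kappa,\lambda$, then $(\langle z_g,e_a\rangle)_{a\in S'}$ lies within distance $\rho=c_0\sqrt{8m}\le\sqrt n/400$ of a fixed subspace of dimension at most two. Its projection on an $n$-dimensional subspace orthogonal to that one has covariance at least $I/2$, and hence density at most $\pi^{-n/2}$. The conditional probability of (4) is therefore at most
$$\rho^n/\Gamma(n/2+1)\le(2e\rho^2/n)^{n/2}\le e^{-5n}.$$

Suppose that some $S$ has $4m$ bad labels. Then $2m$ of them all have $g'<g$, or $2m$ of them all have $g'>g$. For a fixed list of such witnesses, reveal the Gaussian vectors in increasing or decreasing order respectively, so that the conditional bounds multiply. A union bound, with $K\le e^{m/4}$, gives probability at most
$$2K^{4m+2}\big(K^2\,2^{4m+2}e^{-5(m-2)}\big)^{2m}\le2K^{4m+2}e^{-2m^2}<1/2.$$
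So a suitable choice exists. ∎

**Lemma 2.** *For $\epsilon\in(0,1]$, the class (2) has $\dim_E(\mathcal F,\epsilon)\le C\big(md+m^2s\log(2k/\epsilon)\big)$.*

*Proof.* Take a sequence $x_j=(c_j,a_j)$ as in Definition 1. Dividing each difference by its head of larger absolute value gives, up to sign,
$$h_j=\phi_{\theta_j,g_j}-\lambda_j\phi_{\theta_j',g_j'},\qquad|\lambda_j|\le1,$$
with
$$\sum_{i<j}h_j(x_i)^2<h_j(x_j)^2<2,\qquad|h_j(x_j)|>\epsilon/\sqrt k.\tag{5}$$
These conditions pass to subsequences.

Each $j$ has fewer than $400^2$ predecessors $i$ with $|h_j(x_i)|>|h_j(x_j)|/400$. Colour the indices greedily so that such pairs get different colours, and keep the largest colour class. At the cost of a constant factor in the length, we may then assume
$$|h_j(x_i)|\le|h_j(x_j)|/400\qquad(i<j).\tag{6}$$
Call $\tau_j(c)=(\theta_j\cdot c,\theta_j'\cdot c)\in\mathbb F_2^2$ the *type* of the context $c$ for $j$.

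*Step 1: a counting rule.* Let $I$ be a set of indices. Suppose each $j\in I$ has a set $Z_j$ of at most two types that contains $\tau_j(c_i)$ for all earlier $i\in I$ but does not contain $\tau_j(c_j)$. Then $|I|\le s+1$.

Indeed, a nonempty subset of $\mathbb F_2^2$ with at most two points is an affine subspace. So each $c_j$ lies outside the affine hull of the earlier contexts in $I$.

*Step 2: each arm occurs at most $s+1$ times.* Fix an arm $a$ and consider the indices with $a_j=a$. The value $h_j(c,a)$ is a function $y$ of the type of $c$, and $y(0,0)+y(1,1)=y(0,1)+y(1,0)$. Let $Z_j$ be the set of types with $|y|\le|h_j(x_j)|/400$. It omits $\tau_j(c_j)$. By the identity, it cannot contain all three other types. Step 1 applies by (6).

*Step 3: at most $s+1$ indices have $g_j=g_j'$ and $1-\lambda_j\le\sigma$.* For such $j$ write
$$h_j=(\phi_{\theta_j,g_j}-\phi_{\theta_j',g_j})+(1-\lambda_j)\phi_{\theta_j',g_j}.$$
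Where the two bits of the type differ, $|h_j|\in[0.3\sigma,3.7\sigma]$. Where they agree, $|h_j|\in[0.4(1-\lambda_j),0.7(1-\lambda_j)]$.

By (6), the bits agree at every earlier point. If there is an earlier point, (6) also forces them to differ at $x_j$. Apply Step 1 with $Z_j=\{(0,0),(1,1)\}$, using the empty set for the first index. We now delete these indices.

*Step 4: each pair of labels $(g,g')$ occurs $O(s\log(2k/\epsilon))$ times.* Restrict to the indices with $(g_j,g_j')=(g,g')$. The ratio $\phi_{\theta_j,g}(c,a)/\phi_{\theta_j',g'}(c,a)$ equals $y_a(\tau_j(c))$, for a function $y_a:\mathbb F_2^2\to[4/7,7/4]$ that does not depend on $j$. It satisfies
$$y_a(0,0)y_a(1,1)=y_a(0,1)y_a(1,0).$$
Put $\rho_j=|y_{a_j}(\tau_j(c_j))-\lambda_j|$. By (5), $\rho_j\in(\epsilon/\sqrt k,3)$. Losing a factor $O(\log(2k/\epsilon))$, assume that all $\rho_j$ lie in one interval $[\rho,2\rho)$. Then (6) and the range in (2) give
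$$|y_{a_i}(\tau_j(c_i))-\lambda_j|\le\rho/100\qquad(i<j).$$

Taking $i$ to be the first index shows that every later $\lambda_j$ is within $\rho/100$ of one of four fixed numbers. Drop the first index. Losing a factor $4$, assume that this number is always $y_0$. Losing a further factor $16$, assume that
$$Z=\{\tau:|y_{a_j}(\tau)-y_0|\le\rho/50\}$$
is the same set for all $j$. Now $\tau_j(c_i)\in Z$ for $i<j$, whereas $|y_{a_j}(\tau_j(c_j))-y_0|\ge0.99\rho$.

Suppose $|Z|=3$. The fourth value of $y_{a_j}$ then has the form $y_1y_2/y_3$, with $y_1,y_2,y_3$ within $\rho/50$ of $y_0$. Its distance from $y_0$ is at most $\frac{49}{16}\cdot\frac\rho{25}+\frac\rho{50}<0.99\rho$, a contradiction. So $|Z|\le2$, and Step 1 applies.

*Step 5: late indices use few labels.* Let $J=\lceil8/(c_0\sigma)^2\rceil=O(d)$. We are done unless there are more than $n_1=(4m+2)(2J+s+1)$ indices. By Step 2, we can greedily select from the first $n_1$ indices $2J$ disjoint groups, each consisting of $4m+2$ points with distinct arms.

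Fix a later index $j$ and drop it from the notation. We claim that a group contributes at least $(c_0\sigma)^2/4$ to $\sum_{i<j}h(x_i)^2$, unless both $g$ and $g'$ are bad for its set of arms.

If $\lambda<1/2$, then $h\ge0.05\ge\sigma$ everywhere and the claim holds. Suppose $\lambda\ge1/2$. The group contains $m$ points of one type $(b,b')$ whose arms lie outside $\{g,g'\}$. On these points
$$h(c,a)=\frac{1-\lambda}2+\sigma\Big((-1)^bW(g,a)-\lambda(-1)^{b'}W(g',a)\Big).$$
There are three cases.

- If $g\ne g'$, the claim follows from the failure of (4) for a label that is not bad.
- If $g=g'$ and $b\ne b'$, the coefficient of $W(g,a)$ has absolute value at least $\sigma$. The failure of (4) again gives the claim.
- If $g=g'$ and $b=b'$, then $|h|\ge0.4(1-\lambda)>0.4\sigma$, by the deletion in Step 3.

By the claim and (5), both labels of a late index are bad for more than $J$ of the $2J$ groups. Each group has fewer than $4m$ bad labels, so fewer than $8m$ labels have this property. The late indices thus use at most $64m^2$ pairs of labels, and Step 4 completes the proof. ∎

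We now give every task the head $(w,0,\dots,0)$, where
$$w=\frac1{3m\sigma}\sqrt{\frac{\nu s}{2T}}.$$
Since $T\ge ds$ and $\nu\le1/2$, we have $w\le1$. Define $Y_t=w\sigma(-1)^{\theta\cdot c_t}u_g+\sqrt\nu\,\xi_t$. By (2) and (3),
$$R_{t,i}=\frac w2+\langle Y_t,v_{A_{t,i}}\rangle+\frac w{10}\mathbf 1\{A_{t,i}=g\}+\frac{\zeta_{t,i}}{\sqrt2}.\tag{7}$$

Let $P_g$ be the joint law of the key, the contexts, the $Y_t$, the actions and the rewards, when the label is $g$ and the key is uniform. Let $Q_g$ be the same law with the indicator term removed from (7). Let $Q_0$ be obtained from $Q_g$ by also replacing $Y_t$ with $\sqrt\nu\,\xi_t$.

**Lemma 3.** *The likelihood ratio $\mathcal L_g$ of $(c_t,Y_t)_{t\le T}$ under $Q_g$ against $Q_0$ satisfies $\mathbb E_{Q_0}\mathcal L_g^2\le2$.*

*Proof.* Put $\kappa=w^2\sigma^2\|u_g\|^2/\nu\le s/(2T)$. For independent uniform keys $\theta,\theta'$, the Gaussian likelihood formula gives
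$$\mathbb E_{Q_0}\mathcal L_g^2=\mathbb E\exp\Big(\kappa\sum_t(-1)^{(\theta+\theta')\cdot c_t}\Big)\le2^{-s}e^{\kappa T}+(\cosh\kappa)^T.$$
Here we used that the signs are independent and uniform when $\theta\ne\theta'$. Since $T\ge s^2$, the right side is at most $(\sqrt e/2)^s+e^{1/8}<2$. ∎

*Proof of Theorem 1.* We have $|\Phi|\le2^sK$ and $m=O(\ell)$, and Lemma 2 bounds the eluder dimension. It remains to bound the regret.

Let $p_g$ be the fraction of the $MT$ actions that equal $g$. Under $Q_g$ and $Q_0$, the actions are the same randomized function of $(c_t,Y_t)_{t\le T}$. Cauchy–Schwarz, Lemma 3 and $\sum_gp_g^2\le1$ give
$$\frac1K\sum_g\mathbb E_{Q_g}p_g\le\frac1K\sum_g\sqrt{2\,\mathbb E_{Q_0}p_g^2}\le\sqrt{2/K}.$$
Given $Y_t$ and the actions, the rewards in (7) are independent Gaussians of variance $1/2$. The chain rule therefore gives
$$\mathrm{KL}(Q_g\|P_g)=\Big(\frac w{10}\Big)^2MT\,\mathbb E_{Q_g}p_g=\frac{\Lambda ds}{9m^2}\,\mathbb E_{Q_g}p_g.$$
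As $\Lambda ds\le Md^2=\sqrt K/10$, the average of these divergences over $g$ is below $1/100$. By the Pinsker and Jensen inequalities,
$$\frac1K\sum_g\mathbb E_{P_g}p_g\le\sqrt{2/K}+\sqrt{1/200}<\frac12.$$
Every action other than $g$ loses at least $w(1/10-\sigma)\ge w/20$. Hence some pair $(\theta,g)$ has
$$\mathbb E\operatorname{Reg}(T)\ge\frac{wMT}{40}=\frac{\sqrt{\Lambda MdsT}}{12m}.\qquad∎$$

## B GFUCB Regret Analysis

### B.1 Main Proof Sketch

Lemma 4 shows that dependence inflates only the covering term of the confidence radius. Lemma 5 sums the prediction errors one task at a time. We use it in place of Lemma 2 of [1], whose proof treats a sum of heads evaluated at $M$ different inputs as a member of $\mathcal F$. Write $f^\star$ for the tuple of true reward functions.

### B.2 Detailed Proof

**Lemma 4.** *With probability at least $1-\delta$, we have $\|\hat f_t-f^\star\|_t^2\le\beta$ for all $t\le T$.*

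*Proof.* By Assumption 2(a), with probability at least $1-\delta/2$ all $|\eta_{t,i}|$ are at most $\bar\eta=\sqrt{2\log(4MT/\delta)}$.

Fix $\bar\phi\in\Phi_\alpha$ and put $\psi_{t,i}=(\bar\phi(x_{t,i}),\phi^\star(x_{t,i}))\in\mathbb R^{2k}$. Define
$$V_{t,i}=I+\sum_{\tau<t}\psi_{\tau,i}\psi_{\tau,i}^\top,\qquad S_{t,i}=\sum_{\tau<t}\eta_{\tau,i}\psi_{\tau,i},\qquad Z_t=\sum_iS_{t,i}^\top V_{t,i}^{-1}S_{t,i}.$$
Let $g_{t,i}=\psi_{t,i}^\top V_{t,i}^{-1}\psi_{t,i}$ and $y_{t,i}=\psi_{t,i}^\top V_{t,i}^{-1}S_{t,i}/(1+g_{t,i})$. The Sherman–Morrison formula gives
$$Z_{t+1}-Z_t=\sum_i\Big(2\eta_{t,i}y_{t,i}-(1+g_{t,i})y_{t,i}^2+\frac{g_{t,i}}{1+g_{t,i}}\eta_{t,i}^2\Big).$$

The vector $y_t$ is $\mathcal H_t$-measurable. By Assumption 2(b), the process
$$\exp\Big(\frac1{2\Lambda}\sum_{\tau\le t}\big(2\langle\eta_\tau,y_\tau\rangle-\|y_\tau\|^2\big)\Big)$$
is a supermartingale. Also, $\sum_tg_{t,i}/(1+g_{t,i})\le\log\det V_{T+1,i}\le2k\log(2T)$. Ville's inequality and a union bound now show that, with total probability at least $1-\delta$, for all $t$ and $\bar\phi$,
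$$Z_t\le\bar Z:=2\Lambda\log(2N/\delta)+2Mk\bar\eta^2\log(2T).$$

Put $\Delta=\|\hat f_t-f^\star\|_t$, and choose $\bar\phi$ within $\alpha$ of the fitted representation. At $x_{\tau,i}$, the error of the $i$-th fitted head differs from $\langle\psi_{\tau,i},z_i\rangle$ by at most $1/(MT)$, where $z_i=(\hat w_i,-w_i^\star)$. Hence $\sum_iz_i^\top V_{t,i}z_i\le2Mk+(\Delta+1)^2$. Least-squares optimality and Cauchy–Schwarz give
$$\Delta^2\le2\sum_i\langle S_{t,i},z_i\rangle+2\bar\eta\le2\sqrt{\bar Z\big(2Mk+(\Delta+1)^2\big)}+2\bar\eta.$$
Thus $\Delta^2\le8\bar Z+Mk+1+4\bar\eta\le\beta$. ∎

**Lemma 5.** *Let $h_1,\dots,h_T$ be differences of functions in $\mathcal F$ with $|h_t|\le2$. Let $x_1,\dots,x_T$ be any inputs, and put $b_t=1+\sum_{\tau<t}h_t(x_\tau)^2$. Then*
$$\sum_th_t(x_t)^2/b_t\le Cd\log^2(2kMT).$$

*Proof.* Fix $b\ge1$ and $\epsilon\in[\alpha,1]$. Consider the steps with $b_t\in(b/2,b]$ and $|h_t(x_t)|\in(\epsilon,2\epsilon]$. Place them in order into $\lfloor b/\epsilon^2\rfloor+1$ lists, appending $t$ to a list on which $\sum_\tau h_t(x_\tau)^2\le\epsilon^2$. Such a list exists because $b_t\le b$.

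Each list satisfies Definition 1, so it has length at most $d$. There are thus at most $2bd/\epsilon^2$ such steps, and each contributes at most $8\epsilon^2/b$. Sum over dyadic $b$ and $\epsilon$. The remaining steps have $|h_t(x_t)|\le2\alpha$ and contribute at most $4$ in total. ∎

*Proof of Theorem 2.* Work on the event of Lemma 4. Put $h_{t,i}=f_t^{(i)}-f^{(i)}$, and define $b_{t,i}$ as in Lemma 5 for task $i$. The triangle inequality gives $\sum_ib_{t,i}\le M+4\beta$. By optimism, Cauchy–Schwarz and Lemma 5,
$$\operatorname{Reg}(T)\le\sum_{t,i}h_{t,i}(x_{t,i})\le\Big(\sum_{t,i}\frac{h_{t,i}(x_{t,i})^2}{b_{t,i}}\Big)^{1/2}\Big(\sum_{t,i}b_{t,i}\Big)^{1/2}\le C\log(2kMT)\sqrt{MdT(M+4\beta)}.\qquad∎$$

## C Linear Class Regret Analysis

### C.1 Main Proof Sketch

A direct bound on the second moment of $G_t$ has order $M^2D$, which would give no benefit from sharing. Lemma 6 improves it to $M(M+D)$, and the standard analysis of exponential weights then applies.

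We use the following form of the matrix Chernoff bound [16]. Let $X_i$ be independent positive semidefinite $n\times n$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i\|\le\mu$. Then
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge u\Big)\le ne^{-u/R}\qquad\text{for }u\ge e^2\mu.\tag{8}$$

### C.2 Detailed Proof

Let $\mathbb E_t$ denote expectation given the past and the contexts and action sets of step $t$, before the actions are drawn.

**Lemma 6.** *Under the hypotheses of Theorem 3, for all $t,i,\phi,w$:*

1. $|\mathbb E_t\hat r_{t,i}(\phi,w)-f^{(i)}(C_{t,i},a_{t,i}(\phi,w))|\le1/(MT)$;
2. $\mathbb E_t|G_t(\phi)-\bar G_t(\phi)|\le1/T$;
3. $\mathbb E_t\mathbb E_{p_t}G_t\le\sum_i\mathbb E_{a\sim P_{t,i}}f^{(i)}(C_{t,i},a)+1/T+2\mu_1B^2MD$;
4. $\mathbb E_t\mathbb E_{p_t}G_t^2\le12B^3M(M+D)$.

*Proof.* Drop the index $t$ and put $\kappa_i(a)=\mathbf x(a)^\top\Sigma_i^{-1}\mathbf x(A_i)$. The exploration distribution ensures that $|\kappa_i(a)|\le D/\gamma$ and $\mathbb E\kappa_i(a)^2\le D/\gamma$. Note also that $1/\gamma\le\sqrt T$.

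*Part 1.* By Assumption 3, and because the noise has mean zero given all the actions, $\mathbb E[\kappa_i(a)R_i]=f^{(i)}(C_i,a)$. Clipping changes this by at most $(D/\gamma)\,\mathbb E[|\eta_i|\mathbf 1\{|\eta_i|>B-1\}]$. This is at most $1/(MT)$ by the choice of $B$.

For the other parts, define the following averages over $w\sim q_i(\cdot\mid\phi)$:
$$z_i(\phi)=\mathbb E_w\kappa_i(a_i(\phi,w)),\qquad Y_i(\phi)=\mathbb E_w\kappa_i(a_i(\phi,w))^2.$$
They depend on the randomness of this step only through $A_i$, so they are independent across tasks. The second moment matrix of $P_i$ is at most $2\Sigma_i$. Hence $\mathbb E\,\mathbb E_pY_i\le2D$, while $\mathbb EY_i(\phi)\le D/\gamma$ for every $\phi$.

Since $|\mu_1\hat r_i|\le\mu_1BD/\gamma\le1$, Jensen's inequality and $e^y\le1+y+y^2$ for $|y|\le1$ give
$$G=\sum_i\bar R_iz_i+\sum_ie_i,\qquad0\le e_i\le\mu_1B^2Y_i\le B\sqrt{Y_i}.\tag{9}$$

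*Part 2.* By (9), $|G(\phi)|\le2B\sum_i\sqrt{Y_i(\phi)}$. The independent summands $\sqrt{Y_i(\phi)}$ lie in $[0,D/\gamma]$. Their means add up to at most $M\sqrt{D/\gamma}\le M/\epsilon_2$, because the condition on $T$ says that $D\epsilon_2\le1$.

Clipping occurs only if their sum exceeds $B(M+D)/\epsilon_2$. By (8) with $n=1$, this has probability at most $e^{-B}$. So $\mathbb E|G-\bar G|\le2BMD\sqrt T\,e^{-B}\le1/T$.

*Part 3.* Take expectations in (9), and use Part 1 together with $\mathbb E\,\mathbb E_pY_i\le2D$.

*Part 4.* View $z_i$ as a vector in $L^2(p)$. We have $z_i(\phi)=\bar{\mathbf x}_i(\phi)^\top\Sigma_i^{-1}\mathbf x(A_i)$, where $\bar{\mathbf x}_i(\phi)=\mathbb E_w\mathbf x(a_i(\phi,w))$ satisfies $\mathbb E_p\bar{\mathbf x}_i\bar{\mathbf x}_i^\top\preceq2\Sigma_i$. So $z_i$ is the image of the isotropic vector $\Sigma_i^{-1/2}\mathbf x(A_i)$ under a fixed linear map of norm at most $\sqrt2$. Therefore
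$$\mathbb E\,z_i\otimes z_i\preceq2I,\qquad\mathbb E\|z_i\|^2\le2D,\qquad\|z_i\|^2\le2D/\gamma,$$
and all the $z_i$ lie in a fixed subspace of dimension at most $MD$.

Put $\omega_i=1+\|z_i\|^2/D$ and $X_i=z_i\otimes z_i/\omega_i$, so that $\|X_i\|\le D$. For every value of the clipped rewards,
$$\Big\|\sum_i\bar R_iz_i\Big\|^2\le B^2\Big(\sum_i\omega_i\Big)\Big\|\sum_iX_i\Big\|.$$
The right side does not involve the noise. By (8), $\|\sum_iX_i\|\le B(M+D)$ except with probability $MDe^{-B}$, and this norm never exceeds $MD$. Moreover, $\sum_i\omega_i$ has mean at most $3M$ and never exceeds $3M\sqrt T$. Thus
$$\mathbb E\Big\|\sum_i\bar R_iz_i\Big\|^2\le3B^3M(M+D)+3B^2M^3D^2\sqrt Te^{-B}\le4B^3M(M+D).$$

Finally, for fixed $\phi$ the upper bounds $\mu_1B^2Y_i$ in (9) are independent. Their means are at most $B$ and their second moments are at most $B^2\mathbb EY_i$. Hence $\mathbb E\,\mathbb E_p(\sum_ie_i)^2\le B^2M^2+2B^2MD$. Combining the two estimates with (9) proves Part 4. ∎

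*Proof of Theorem 3.* Choose $\phi^\circ\in\Phi_\alpha$ and $w_i^\circ\in\mathcal W$ within $\alpha$ of the true parameters. They approximate every reward function to within $2/(MT)$. So the actions $a_{t,i}(\phi^\circ,w_i^\circ)$ have total regret at most $4$.

Telescoping the normalizing constants of the two updates gives
$$\sum_{t,i}\hat r_{t,i}(\phi^\circ,w_i^\circ)\le\frac{M\log|\mathcal W|}{\mu_1}+\sum_tG_t(\phi^\circ),$$
$$\sum_t\bar G_t(\phi^\circ)\le\frac L{\mu_2}+\sum_t\mathbb E_{p_t}\big[\bar G_t+\mu_2G_t^2\big].$$
The second inequality uses $|\mu_2\bar G_t|\le1$ and $|\bar G_t|\le|G_t|$.

Take expectations and apply Lemma 6. Mixing in the exploration distribution costs at most $2\gamma MT$, so
$$\mathbb E\operatorname{Reg}(T)\le8+2\gamma MT+\frac{M\log|\mathcal W|}{\mu_1}+2\mu_1B^2MDT+\frac L{\mu_2}+12\mu_2B^3M(M+D)T.$$
Since $\log|\mathcal W|=O(kB)$, every term is $O(B^2\gamma MT)$. The theorem follows from $\gamma MT=M\sqrt{DkT}+\sqrt{M(M+D)TL}$. ∎
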